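# Optimally Stable Approximation Algorithms for k-means with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for the k-means with outliers problem may discard $(1+\epsilon)z$ points instead of $z$. We ask how much stability this slack can buy: how many centers must change when one arbitrary point is inserted or deleted and the algorithm is rerun? For the Fast-Sampling algorithm of Huang et al. (2024), we show that the expected number can be $\Omega(k^2/z)$. We then give a polynomial-time algorithm that opens $k$ centers, discards $(1+\epsilon)z$ outliers, has approximation ratio $\mathrm{poly}(1/\epsilon)$, and changes only $\mathrm{poly}(1/\epsilon)\cdot k/z$ centers in expectation. This bound is independent of the data size, the dimension and the aspect ratio. For fixed $\epsilon$ and all $z\ge k$, it is optimal up to a constant factor, even among algorithms that open any number of centers.

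## 1. Introduction

A few distant points can dominate the k-means objective. Charikar et al. (2001) therefore allowed a clustering to leave some points unserved.

**The k-means with outliers.** The input is a multiset $X\subset\mathbb R^d$ of $n$ points and integers $k,z\ge1$. The task is to open at most $k$ centers and discard at most $z$ points, minimizing the sum of squared distances from the other points to their nearest centers. We write $OPT$ for the minimum.

Krishnaswamy et al. (2018) gave a constant approximation by iterative rounding. Faster algorithms use distance-based sampling and discard more than $z$ points (Bhaskara et al., 2019; Grunau & Rozhoň, 2022). They guess $OPT$, so their running time depends on the aspect ratio $\Delta$. The Fast-Sampling algorithm of Huang et al. (2024) avoids the guess. It rescales the squared distances so that, after being capped at 1, they sum to about $(1+\epsilon)z$, and it samples in proportion to the capped values.

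This normalization has a side effect. Suppose the sum is exactly $(1+\epsilon)z$. A new point receives weight at most 1, and the other weights fall by the same total. One round therefore changes by at most $1/z$ in total variation, wherever the new point lies. For fixed $\epsilon$, the whole run changes with probability $O(k/z)$. When it does change, however, a constant fraction of the centers may be replaced. This suggests asking for the best possible value of the following quantity.

**Sensitivity.** The sensitivity of a randomized algorithm $\mathcal A$ is the supremum of $\mathbb E|\mathcal A(X)\triangle\mathcal A(X')|$ over all $X,X'$ that differ by one inserted point, where the two runs share their randomness.

Varma and Yoshida (2021) and Yoshida and Zhou (2021) developed this notion for graph problems. Yoshida and Ito (2022) studied clustering under the deletion of a *random* point. The other closely related line of work is consistent clustering (Lattanzi & Vassilvitskii, 2017; Fichtenberger et al., 2021). There, Guo et al. (2021) handle outliers under insertions, while Bhattacharya et al. (2025) and Fan (2026) handle insertions and deletions without outliers.

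Consistent algorithms may consult their previous solution. With such memory, one can simply recompute after every $\Theta(\epsilon z)$ updates, but the centers then depend on points that have already been deleted. A sensitivity bound requires the centers to depend only on the current data and the random seed.

Our algorithm ranks dense, well-separated balls and opens a center in each of the first $k$. Given a distance scale beyond which points count as outliers, the ranking can be made stable. The main obstacle is the choice of this scale. Many scales may be almost equally good, and a single point can move the choice across many of them. We let the scale move, and prove that the *total* number of center changes over all relevant scales is $O_\epsilon(k)$. Any one step between scales is crossed with small probability, so no dependence on $\Delta$ arises. Throughout, $O_\epsilon(\cdot)$ hides a fixed polynomial in $1/\epsilon$.

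**Theorem 1.1.** *For every $\epsilon\in(0,1]$, there is an expected polynomial-time algorithm for the k-means with outliers problem that opens at most $k$ centers and has sensitivity $O_\epsilon(k/z)$. With probability at least $0.9$, its cost is $O_\epsilon(OPT)$ after discarding at most $(1+\epsilon)z$ points.*

**Theorem 1.2.** *Let $b\ge1$. Suppose an algorithm opens finitely many centers and, with probability at least $2/3$, attains a finite approximation ratio after discarding at most $bz$ points. Then its sensitivity is at least $\frac{k}{3(2bz+k)}$.*

**Theorem 1.3.** *There is a constant $T_0$ such that, for $T_0\le T\le z$, Fast-Sampling with $T$ centers has sensitivity $\Omega(T^2/z)$.*

*Table 1. Center changes caused by updates. The first three bounds are quoted for k-median.*

| Result | Ratio | Centers | Outliers | Center changes | Uses history |
|---|---|---|---|---|---|
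| Guo et al. (2021) | $O_\epsilon(1)$ | $k$ | $(1+\epsilon)z$ | $O_\epsilon(k^2\log^2(n\Delta))$ in total, insertions only | yes |
| Bhattacharya et al. (2025) | $O(1)$ | $k$ | none | $O(\log^2\Delta)$ amortized | yes |
| Fan (2026) | $O(1)$ | $k$ | none | $O(\log^3\Delta)$ per update | yes |
| Huang et al. (2024) | $4$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ | $\Omega(k^2/z)$ (Theorem 1.3) | no |
| This paper | $O_\epsilon(1)$ | $k$ | $(1+\epsilon)z$ | $O_\epsilon(k/z)$ expected per update | no |

For fixed $\epsilon$ and $z\ge k$, the optimal sensitivity is thus $\Theta(k/z)$. Our bounds do not match when $z$ is much smaller than $k$. Our ratio is an unoptimized polynomial in $1/\epsilon$, larger than the $O(1/\epsilon)$ that Huang et al. obtain with $k$ centers. Our algorithm also solves linear programs on a sample of expected size $O_\epsilon(nk/z)$, so it is slower than theirs when $z$ is small. The lower bounds are proved in Appendix A.

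## 2. Preliminaries

By decreasing $\epsilon$ by a constant factor, we may assume that $\epsilon\le1/100$, that 4 is a power of $\eta=1+\epsilon$, and that $(1+10\epsilon)z$ points may be discarded. Set
$$\tilde z=k/\epsilon^3,\qquad \kappa=1100/\epsilon,\qquad \Lambda=400\kappa/\epsilon,\qquad \gamma=8\Lambda^2,$$
and let $\Gamma$ be the smallest power of 4 that is at least $2048\gamma$.

Most of the work takes place on a sampled multiset $Y$. Elements carry distinct, ordered identifiers, and random choices are attached to these identifiers. Two multisets are *neighbors* if they differ by one element. Let $B(x,r)$ be the elements of $Y$ within distance $r$ of $x\in\mathbb R^d$. For $R\in[0,\infty]$, let
$$\phi_R(C)=\sum_{y\in Y}\min\{\mathrm{dist}(y,C)^2,R^2\}.$$
A set is *$t$-separated* if its pairwise distances exceed $t$. We will use the fact that if two sorted lists differ in $\delta$ entries, their first $k$ entries differ in at most $2\delta$.

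The procedure $\mathrm{MIS}(W,t)$ scans $W$ in random order and keeps an element unless a kept element lies within distance $t$. We need two known results.

**Lemma 2.1.** (Censor-Hillel et al., 2016) *With a shared random order, $\mathbb E|\mathrm{MIS}(W,t)\triangle\mathrm{MIS}(W',t)|\le|W\triangle W'|$.*

**Lemma 2.2.** (Ahmadian et al., 2017, Theorem 1.3) *Let $c_{ij}$ be squared distances in a metric. Suppose $x,y\ge0$ satisfy $\sum_ix_{ij}\ge1$, $x_{ij}\le y_i$ and $\sum_iy_i\le k$. Then some set of at most $k$ facilities has cost at most $9\sum_{i,j}c_{ij}x_{ij}$.*

## 3. Stable Algorithms for k-means with Outliers

We sample the data at a rate that leaves about $\tilde z$ outliers. An inserted point then adds $O_\epsilon(k/z)$ elements to the sample in expectation, so it suffices to achieve sensitivity $O_\epsilon(1)$ on the sample. Section 3.1 finds dense balls, Section 3.2 selects centers at a given scale, and Section 3.3 chooses the scale. The proofs are in Appendix B.

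### 3.1. The Stable-Balls Algorithm

Opening centers in separated dense balls goes back to Mettu and Plaxton (2003). Random greedy independent sets were used for dynamic k-center by Bateni et al. (2023). Here we cannot test density by counting neighbors, because one new point can push many counts over the threshold. We therefore limit how often a point is counted.

The procedure $\mathrm{Dense}(m,s)$, for real $m>0$, sets $a=\lceil m\rceil-1$ and $b=\lceil\eta m\rceil-1$. It scans the pairs of elements at distance at most $s$ in identifier order. It accepts a pair if both elements have degree less than $b$ among the pairs accepted so far. It returns the elements whose final degree reaches their own threshold, drawn uniformly from $\{a,\dots,b\}$.

**Lemma 3.1.** *Let $D=\mathrm{Dense}(m,s)$. Every $x\in D$ has $|B(x,s)|\ge m$. Every $Q\subseteq Y$ of diameter at most $s$ has $|Q\setminus D|<\eta m$. Between neighbors, $D$ changes by $O(1/\epsilon)$ elements in expectation.*

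Draw $\beta$ uniformly from $[0,1)$ once, and call the numbers $\eta^{i+\beta}$, $i\in\mathbb Z$, *levels*. In Algorithm 1, different levels and different calls use independent randomness. This randomness does not depend on the radii.

**Algorithm 1** Stable-Balls$(Y,K,m_0,r(\cdot))$

Input: $K\ge1$, a level $m_0$, and a nonincreasing radius $r(m)>0$ for each level $m\ge m_0$.

1. For each level $m\in[m_0,|Y|]$, with $r=r(m)$:
   - Let $I=\mathrm{MIS}(\mathrm{Dense}(\eta^2m,r/2),r)$.
   - Form $S$ by keeping each element of $\mathrm{Dense}(m,r)$ independently with probability $\min\{1,m^{-1/2}\}$.
   - Let $W=S\cup\{v\in I:B(v,r/2)\cap S=\emptyset\}$ and $N_m=\mathrm{MIS}(W,4Kr)$.
2. For each $v\in N_m$, return $B(v,r(m))$ as a ball of level $m$, unless some $N_{m'}$ with $m'>m$ has an element within $2Kr(m)$ of $v$.

Subsampling makes the high levels change rarely. The elements taken from $I$ cover the regions that the subsample misses.

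**Lemma 3.2.** *Algorithm 1 has the following properties.*

*(a) A ball of level $m$ contains at least $m$ elements. Distinct balls $B(v,r)$ and $B(v',r')$ satisfy $\|v-v'\|>K(r+r')$.*

*(b) Let $m\ge m_0$ be a level, and let $Q\subseteq Y$ have diameter at most $r(m)/2$ and size at least $\eta^3m$. Then some ball of level at least $m$ has its center within $8K\sum_{m'\ge m}r(m')$ of every element of $Q$. This bound is at most $32Kr(m)/\epsilon$ if $r(m')$ is proportional to $1/\sqrt{m'}$ for $m'\ge m$.*

*(c) Between neighbors, $O_\epsilon(m_0^{-1/2})$ pairs (center, level) change in expectation.*

### 3.2. The Center Selection Algorithm

We set the parameters using a penalized form of the k-means relaxation studied by Awasthi et al. (2015). Call a symmetric matrix $Z$ indexed by $Y$ *feasible* if $0\le Z_{xy}\le Z_{yy}$, its row sums are at most 1, and $\operatorname{tr}Z\le k$. Its loss at scale $R$ is $L_R(Z)=\sum_x\ell_x$, where
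$$\ell_x=1-\sum_yZ_{xy}+\frac{256}{R^2}\sum_yZ_{xy}\|x-y\|^2 .$$
Minimizing over feasible $Z$, define
$$V(R)=\min L_R(Z),\qquad \pi(R)=\min\frac{L_R(Z)}{k+\frac12-\operatorname{tr}Z}.$$
Both can be computed by linear programming. Informally, $V$ counts the unserved points, and $\pi$ is the number of points that one center is worth. A power of two $R$ is *relevant* if $\tilde z/8\le V(R)\le2\tilde z$.

**Lemma 3.3.** *(a) $V(R)/4\le V(2R)\le V(R)$, and the same holds for $\pi$. Also $\pi(R)\ge V(R)/(k+\frac12)$, which is at least 1 for relevant $R$.*

*(b) For neighbors $Y,Y'$, in either order, $V_{Y'}\le V_Y+1$. If $V_Y>0$, then $\pi_{Y'}\le(1+1/V_Y)\pi_Y$.*

*(c) Every set $C$ of $s\le k$ centers has $\phi_R(C)\ge R^2\pi(R)(k-s)/512$.*

*(d) Some set $O$ of at most $k$ centers has $\phi_R(O)\le9R^2V(R)$.*

Algorithm 2 builds two families of balls. The fine balls supply accurate locations, and the coarse balls decide which locations come first. The preference for heavier coarse balls follows the greedy k-center rule of Charikar et al. (2001).

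**Algorithm 2** Center-Selection$(Y,R)$

1. Let $M$ be the smallest level that is at least $\pi(R)$. Set $\mu=M/\Gamma$, $g=\mu R^2$ and $F=MR^2/16$.
2. Compute the *fine* balls by Algorithm 1 with $K=8$, $m_0=\mu$ and $r(m)=\sqrt{g/m}$.
3. Compute the *coarse* balls by Algorithm 1 with $K=2\kappa$, $m_0=4\mu$ and $r(m)=\min\{R/4,\sqrt{F/m}\}$.
4. Each coarse ball $B(v,r)$ *marks* a fine ball $B(v',r')$ with $r'\le4r$ and $\|v-v'\|+3r'\le\kappa r$, choosing the one whose center has the smallest identifier.
5. Give the elements of $Y$ independent uniform labels in $[0,1]$. The *representative* of a fine ball $B(v,r)$ is the element of $B(v,3r)$ with the smallest label.
6. Give a representative priority 0 if its ball is unmarked. If the ball is marked from level $m$, give priority $m$ when $m<M$ and priority $\infty$ otherwise.
7. Let $\mathcal L_R$ be the list of pairs (representative, priority), sorted by decreasing priority and then by identifier. Return the set $C_R$ of its first $k$ representatives, or all of them if there are fewer.

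The same randomness is used for every $R$. In the next four lemmas, $R$ is relevant.

**Lemma 3.4.** *Every coarse ball marks a fine ball, different coarse balls mark different fine balls, and at most $k$ priorities are infinite.*

**Lemma 3.5.** *For some $\rho$ with $R\le\rho=O_\epsilon(R)$, at most $\eta^4V(R)$ elements of $Y$ are farther than $\rho$ from $C_R$.*

**Lemma 3.6.** *$\mathbb E\,\phi_R(C_R)=O_\epsilon(R^2\tilde z)$.*

**Lemma 3.7.** *If $R$ is relevant for neighbors $Y$ and $Y'$, then $\mathbb E|C_R(Y)\triangle C_R(Y')|=O_\epsilon(1)$.*

### 3.3. The Stable-Clustering Algorithm

The final algorithm uses the first scale at which $V$ reaches a random threshold.

**Algorithm 3** Stable-Clustering$(X,k,z,\epsilon)$

1. Set $q=\tilde z/z$. Put an independent $\mathrm{Poisson}(q)$ number of copies of each point of $X$ into $Y$.
2. Draw $\zeta$ uniformly from $[(1+2\epsilon)\tilde z,(1+3\epsilon)\tilde z]$.
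3. Let $V_0$ be the number of elements of $Y$ outside its $k$ most frequent locations, with ties broken lexicographically. If $V_0\le\zeta$, return these locations.
4. Otherwise return $C_R$ for the smallest $R\in\{2^i:i\in\mathbb Z\}$ with $V(R)\le\zeta$.

Neighboring samples may choose very different scales. The next lemma, which is the main step of the analysis, controls the effect of this.

**Lemma 3.8.** *For every $Y$, the sum of $\mathbb E|C_R\triangle C_{2R}|$ over all $R$ such that $R$ and $2R$ are relevant is $O_\epsilon(k)$.*

It remains to pass from the sample back to the data. Uniform sampling is a standard tool for outliers (Charikar et al., 2003; Meyerson et al., 2004). We need a version whose sampling rate has no logarithmic factor in $n$ or $k$.

**Lemma 3.9.** *With probability at least $0.95$, the sample satisfies both of the following.*

*(a) $V(R)\le(1+\epsilon)\tilde z+O(q\cdot OPT/R^2)$ for all $R>0$.*

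*(b) Whenever $|C|\le k$, $\rho\ge0$, and at most $(1+8\epsilon)\tilde z$ elements of $Y$ are farther than $\rho$ from $C$, the cost of $C$ on $X$ is $O(OPT/\epsilon+z\rho^2+\phi_\rho(C)/q)$ after discarding at most $(1+10\epsilon)z$ points.*

Lemmas 3.5, 3.6 and 3.9 give the approximation guarantee of Theorem 1.1. Lemmas 3.7 and 3.8 give its sensitivity.

## 4. Conclusion

For fixed $\epsilon$ and $z\ge k$, the optimal sensitivity of a constant approximation with $k$ centers and $(1+\epsilon)z$ outliers is $\Theta(k/z)$. We leave open whether this sensitivity can be achieved in near-linear time for all $z$, or with a ratio independent of $\epsilon$.

## A. Lower Bounds on the Sensitivity

Both bounds hold for every way of sharing randomness between the runs.

**Proof of Theorem 1.2.** Let $X_0$ be any $z$ points on the line. Only countably many locations have positive probability of lying in $\mathcal A(X_0)$. Choose $k$ other locations and insert $\lceil2bz/k\rceil$ copies of each. The resulting instance $X_1$ has $OPT=0$.

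A solution of cost zero that discards at most $bz$ points must open at least $k/2$ of the new locations. Hence $\mathbb E|\mathcal A(X_1)\setminus\mathcal A(X_0)|\ge k/3$. There were at most $2bz+k$ insertions, so the triangle inequality gives the claim. □

**Proof of Theorem 1.3.** With orthonormal vectors $e_i$, let
$$G_1=\{e_i:1\le i\le100z\},\qquad G_2=\{e_i+\sqrt2e_0:100z<i\le200z\}.$$
Let $X=G_1\cup G_2$ and $X'=X\cup\{0\}$. Squared distances are 2 within a group and 4 across groups. The origin is at squared distance 1 from $G_1$ and 3 from $G_2$. The rescaled weights sum to at most $4z$, so each is below 1. Fast-Sampling therefore draws its first center uniformly and each later center in proportion to squared distance.

We compare the expected numbers of centers in $G_2$. Let the runs agree until the round $\tau$ in which the origin is drawn. Each round draws it with probability $\Theta(1/z)$ and $T\le z$, so $\Pr[\tau=t]=\Theta(1/z)$ for all $t\le T$.

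After round $\tau$, the run on $X'$ draws from $G_2$ with probability at least $198/298>0.66$. The run on $X$ does so with probability at most $100/199<0.51$ once $G_2$ contains a center. The expectations thus differ by at least
$$\sum_{t\le T}\Pr[\tau=t]\,\bigl(0.66(T-t)-1-0.51(T-t+1)\bigr)=\Omega(T^2/z).$$
This difference depends only on the two output distributions, so it bounds the sensitivity under any coupling. □

## B. Missing Proofs in Section 3

**Proof of Lemma 3.1.** An element of $D$ has at least $a$ other elements within distance $s$, and $a+1\ge m$. The elements of $Q\setminus D$ have final degree less than $b$, so every pair among them was accepted. Hence there are at most $b<\eta m$ of them.

View the run without the new element as a run in which that element has capacity 0 instead of $b$. The two vectors of remaining capacities start at $\ell_1$-distance $b$. Suppose only one run accepts a pair. Then some endpoint has positive capacity in that run and none in the other. Its discrepancy falls by 1, and that of the other endpoint rises by at most 1. The distance therefore never grows, and the degrees of the old elements change by at most $b$ in total.

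There are $b-a+1>\epsilon m$ possible thresholds, so the expected change in $D$ is at most $1+\eta/\epsilon$. □

**Proof of Lemma 3.2.** (a) Every $v\in W$ has $|B(v,r)|\ge m$ by Lemma 3.1. Centers of the same level are more than $4Kr$ apart. Centers of levels $m<m'$ are more than $2Kr(m)\ge K(r(m)+r(m'))$ apart.

(b) The set $Q$ meets $\mathrm{Dense}(\eta^2m,r/2)$. Moving from any element of $Q$ to that set, and then to $I$, $W$ and $N_m$, covers distance at most $r/2+r+r/2+4Kr\le6Kr$. If the point reached is removed in step 2, move to the higher-level point that removes it, and repeat. This adds at most $2K\sum_{m'\ge m}r(m')$. The last claim follows from $1-\eta^{-1/2}\ge\epsilon/4$.

(c) Fix a level, and use primes for the neighboring input. Lemmas 2.1 and 3.1 give
$$\mathbb E|I\triangle I'|=O(1/\epsilon),\qquad \mathbb E|S\triangle S'|=O(m^{-1/2}/\epsilon).$$
Since $I$ is $r$-separated, an element of $S\triangle S'$ alters the test $B(v,r/2)\cap S=\emptyset$ for at most one $v\in I\cap I'$.

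For $v\in I$, the ball $B(v,r/2)$ contains more than $\eta^2m-\eta m\ge\epsilon m$ elements of $\mathrm{Dense}(m,r)$. Conditioned on everything except the subsampling, it misses $S$ with probability at most $e^{-\epsilon\sqrt m}\le1/(\epsilon\sqrt m)$. The same holds for $I'$ and $S'$. Thus $\mathbb E|W\triangle W'|=O(\epsilon^{-2}m^{-1/2})$, and Lemma 2.1 gives the same bound for $N_m$.

By separation, a changed element of $N_m$ affects step 2 for at most one common element of each lower level. The total is
$$\sum_{i\ge0}(i+1)\cdot O\bigl(\epsilon^{-2}(\eta^im_0)^{-1/2}\bigr)=O_\epsilon(m_0^{-1/2}).\qquad\square$$

**Proof of Lemma 3.3.** (a) For every feasible $Z$ we have $L_R(Z)/4\le L_{2R}(Z)\le L_R(Z)$. The denominator in $\pi$ is at most $k+\frac12$.

(b) Adding a zero row and column raises the loss by 1. Deleting a row and column raises the loss of the other rows by at most the column sum, which is at most 1. Neither operation raises the trace. Finally, $L_R(Z)+1\le(1+1/V_Y)L_R(Z)$.

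(c) Partition the elements within distance $R$ of $C$ by nearest center. Put $Z_{xy}=1/|P|$ when $x,y$ lie in the same part $P$, and $Z_{xy}=0$ otherwise. Then $\operatorname{tr}Z\le s$, and $\sum Z_{xy}\|x-y\|^2$ is twice the cost of the parts about their centroids. Hence
$$\pi(R)(k-s)\le L_R(Z)\le512\phi_R(C)/R^2.$$

(d) Let $Z$ attain $V(R)$. Open each element $i$ to extent $Z_{ii}$, and increase the openings until they sum to $k$. Complete each row of $Z$ to a full fractional assignment. In the metric $\min\{\|x-y\|,R\}$, this costs at most $R^2V(R)$. Apply Lemma 2.2. □

**Proof of Lemma 3.4.** Let $B(v,r)$ be a coarse ball of level $m$. The fine level $m'=\max\{m,M\}/\Gamma$ has radius $4r$, and $m\ge\eta^3m'$. Lemma 3.2(b), applied to $Q=B(v,r)$, gives a fine ball with $r'\le4r$ and $\|v-v'\|\le1024r/\epsilon$. This ball is eligible in step 4. The regions of radius $\kappa r$ around the coarse centers are disjoint, so the marks are distinct.

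For feasible $Z$, put $y_v=\sum_{i\in B(v,2r)}Z_{ii}$. Each $x\in B(v,r)$ is assigned inside $B(v,2r)$ to extent at most $y_v$. The rest is unassigned or travels farther than $r$, and so costs at least $\min\{1,M/m\}$ per unit. Therefore
$$\sum_{x\in B(v,r)}\ell_x\ge\min\{m,M\}(1-y_v)_+ .\tag{1}$$
Let $Z$ attain $\pi(R)$, and sum (1) over the $t$ coarse balls of level at least $M$. This gives
$$M(t-\operatorname{tr}Z)\le L_R(Z)\le M(k+\tfrac12-\operatorname{tr}Z).$$
Since $t$ is an integer, $t\le k$. □

**Proof of Lemma 3.5.** Using the coarse radii, set
$$\rho=16\kappa\sum_{m\ge4\mu}r(m)+(\kappa+3)R=O_\epsilon(R).$$
Let $U$ be the elements farther than $\rho$ from $C_R$. Call a coarse ball *selected* if the representative of the ball it marks lies in $C_R$. Let $w$ be the smallest level in $[4\mu,M]$ such that all coarse balls of level at least $w$ are selected. It exists by Lemma 3.4.

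Call $i\in Y$ *remote* if $B(i,R/16)$ meets $U$. By Lemma 3.2(b) at level $w$, every remote $i$ has $|B(i,R/16)|<\eta^3w$. Let $Z$ attain $V=V(R)$, and let $y$ be the sum of $Z_{ii}$ over remote $i$. Assignments longer than $R/16$ cost at least 1 per unit, so
$$|U|\le\sum_{x\in U}\ell_x+\eta^3wy.\tag{2}$$

*Case $w>4\mu$.* Some coarse ball of level $w/\eta$ is unselected. Hence exactly $k$ coarse balls are selected, and all have level at least $w/\eta$. For a selected ball, $B(v,2r)$ contains no remote element, and in particular no element of $U$. Summing over the selected balls and using (1),
$$y\le\sum_v(1-y_v)_+\le\frac\eta w\sum_{x\notin U}\ell_x.$$
Now (2) gives $|U|\le\eta^4V$.

*Case $w=4\mu$.* Here $\eta^3w\le16\pi(R)/\Gamma$. Set the rows and columns of the remote elements to zero. The trace falls by $y$, and the loss rises by at most $2\eta^3wy$. The definition of $\pi$ gives
$$\pi(R)y\le V+2\eta^3wy\le V+\pi(R)y/2.$$
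Thus $\eta^3wy\le32V/\Gamma\le\epsilon V$, and (2) gives $|U|\le\eta V$. □

The next two proofs share an auxiliary lemma. Its pairing of balls with centers is in the spirit of the well-separated pairs of Fichtenberger et al. (2021). Call $C$ *$h$-dominating up to $R$* if $\mathrm{dist}(o,C)\le\Lambda t$ whenever $o\in\mathbb R^d$, $0<t\le R/\Lambda$ and $|B(o,t)|t^2\ge h$. The *leaders* of a center set $O$ are the elements of smallest label in its nonempty Voronoi cells in $Y$.

**Lemma B.1.** *Let $R\in(0,\infty]$. Fix a family of balls with $r\le R$, $|B(v,r)|r^2\ge g$ and $\|v-v'\|>8(r+r')$. Fix an integer $s$ and a set $O$ of $j$ centers. Put $\Phi=\phi_R(O)$ and $b=\Phi/g$. Then the family has at most $j+b$ balls.*

*Let $C$ consist of the representatives of $s$ of the balls, possibly chosen using the labels, and suppose that $C$ is always $h$-dominating up to $R$. In expectation over the labels, $C$ contains at least $2s-j-3b$ leaders of $O$, and*
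$$\mathbb E\,\phi_R(C)\le\gamma\bigl(\Phi+h(j-s+b)\bigr).$$

*Proof.* Let $P_o$ be the cell of $o\in O$, and let $\Phi_o$ be its contribution to $\Phi$. Call a ball *empty* if no center of $O$ is within $2r$ of $v$. An empty ball contributes at least $g$ to $\Phi$, so at most $b$ balls are empty. By separation, at most $j$ balls are nonempty.

Call a ball *matched* to $o$ if $\|o-v\|\le2r$ and no other center is within $8r$ of $v$. A nonempty unmatched ball has two centers within $8r$, and these regions are disjoint. So at least $2(s-b)-j$ of the chosen balls are matched, and at most $2(j-s+b)$ centers are matched to no chosen ball.

Consider any matched ball of the family, with representative $c$. Put $B^+=B(v,3r)$. Then $B^+\subseteq P_o$, its elements are within $5r$ of $o$, and the elements of $P_o\setminus B^+$ are farther than $r$ from $o$. The leader of $P_o$ differs from $c$ with probability $|P_o\setminus B^+|/|P_o|\le\Phi_o/g$. Summing over the matched balls proves the claim about leaders.

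Since $c$ is uniform in $B^+$,
$$|P_o|\,\mathbb E\|c-o\|^2\le\sum_{x\in B^+}\|x-o\|^2+25r^2|P_o\setminus B^+|\le25\Phi_o.$$
Serving $P_o$ by $c$ therefore has expected truncated cost at most $52\Phi_o$. We sum this over all matched balls of the family, which covers the chosen ones however they are chosen.

For each remaining nonempty cell, put $t^2=2(\Phi_o+h)/|P_o|$. If $t>R/\Lambda$, the cell costs at most $|P_o|R^2\le2\Lambda^2(\Phi_o+h)$. Otherwise at least half of the cell lies in $B(o,t)$, so $\mathrm{dist}(o,C)\le\Lambda t$. The cell then costs at most $2\Phi_o+4\Lambda^2(\Phi_o+h)$. Adding these bounds proves the lemma. □

**Proof of Lemma 3.6.** We first show that the representatives of all fine balls are $g$-dominating up to $R$, and that those of infinite priority are $F$-dominating up to $R$.

Let $h$ be $g$ or $F$ accordingly, and take $o,t$ as in the definition. Let $m$ be the highest level with $\sqrt{h/m}\ge4t$. Since $4t\le R/4$, this level is at least $\mu$ or $M$, respectively. Also $\sqrt{h/m}\le6t$ and $|B(o,t)|\ge16m$. Lemma 3.2(b), followed by the marking step in the coarse case, gives a representative within $t+384\kappa t/\epsilon+6\kappa t\le\Lambda t$ of $o$.

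Now condition on everything except the labels, which fixes $s=|C_R|$. Take $O$ from Lemma 3.3(d), so that $\Phi\le18R^2\tilde z$.

If $s=k$, Lemmas 3.4 and B.1 give $\mathbb E\phi_R(C_R)\le\gamma(1+F/g)\Phi$, where $F/g=\Gamma/16$.

If $s<k$, all fine balls are used. Lemmas 3.3(c) and B.1 then give
$$2\gamma g(k-s)\le\mathbb E\phi_R(C_R)\le\gamma\bigl(2\Phi+g(k-s)\bigr).$$
Hence $g(k-s)\le2\Phi$ and $\mathbb E\phi_R(C_R)\le4\gamma\Phi$. □

**Proof of Lemma 3.7.** By Lemma 3.3(b), the two values of $\log_\eta\pi(R)$ differ by $O(1/(\epsilon\tilde z))$. This bounds the probability, over $\beta$, that the two values of $M$ differ. That event changes at most $2k$ centers, so it contributes $O(1)$.

Fix a $\beta$ for which the values agree. Since $\mu\ge1/\Gamma$, Lemma 3.2(c) shows that $O_\epsilon(1)$ balls change in expectation. The marking regions are disjoint, so a changed fine ball affects the mark of at most one common coarse ball. The inserted element lies in $B(v,3r)$ for at most one common fine ball. Thus $O_\epsilon(1)$ entries of $\mathcal L_R$ change in expectation. □

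**Proof of Lemma 3.8.** It suffices to bound $\sum\mathbb E|\mathcal L_R\triangle\mathcal L_{2R}|$ over any finite range of consecutive relevant scales. Let $R_0$ be the smallest scale in the range, and fix $\beta$. Primes denote parameters at scale $2R$. The levels are invariant under multiplication by 4, so Lemma 3.3(a) gives
$$M/4\le M'\le M,\qquad F\le F'\le4F.$$

*Step 1: a list that depends only on $F$.* Fix a level $m_*\le\eta^{-3}$. Define *extended* coarse balls with $m_0=m_*$ and uncapped radii $\sqrt{F/m}$. Define extended fine balls with $m_0=m_*/\Gamma$ and radii $\sqrt{g/m}$, where $g=16F/\Gamma$. Use the same values of $K$, the same randomness and the same marking rule as in Algorithm 2. Marks exist as in Lemma 3.4, using the fine level $m/\Gamma$.

Let $U_F$ be the set of all representatives, and let $T_F\subseteq U_F$ be the marked ones. Let $\mathcal E_F$ be the list with priority $\infty$ on $T_F$ and priority 0 on $U_F\setminus T_F$.

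The set $T_F$ is $F$-dominating up to $\infty$. The argument in Lemma 3.6 applies when $4t\le\sqrt{F/m_*}$. For larger $t$, apply Lemma 3.2(b) at level $m_*$ to a single element of $B(o,t)$.

*Step 2: the total change of $\mathcal E_F$.* Define
$$G(\lambda)=\min_O\bigl(|O|+\phi_\infty(O)/\lambda\bigr).$$
Consider a step with $F'\ne F$. Let $O$ attain $G(\lambda)$ for $\lambda=8\gamma F$, and put $j=|O|$, $\Phi=\phi_\infty(O)$ and $b=\Phi/g$. Let $T$ be $T_F$ or $T_{F'}$, and let $s=|T|$. Condition on everything except the labels. Lemma B.1 applies in both cases with this $g$ and with $h=4F$. By optimality of $O$,
$$j\le s+\frac{\mathbb E\phi_\infty(T)}\lambda\le s+\frac\Phi{8F}+\frac{j-s+b}2 .$$
Hence $s\ge j-2b$, and $T$ contains at least $j-7b$ leaders of $O$ in expectation. There are at most $j$ leaders, so $\mathbb E|T_F\cap T_{F'}|\ge j-14b$. Both lists have at most $j+b$ entries. Therefore
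$$\mathbb E|\mathcal E_F\triangle\mathcal E_{F'}|\le30b=O_\epsilon\bigl(G(\lambda)-G(4\lambda)\bigr),$$
where we used $G(4\lambda)\le G(\lambda)-3\Phi/(4\lambda)$.

The values of $F$ at these steps are distinct and differ by powers of $\eta$. The sum thus telescopes to $O_\epsilon(G(F_0))$, where $F_0$ and $M_0$ denote the parameters at $R_0$. To bound $G(F_0)$, open the centers of Lemma 3.3(d) together with every element farther than $R_0$ from them. This gives
$$G(F_0)\le k+9V(R_0)+144V(R_0)/M_0=O_\epsilon(k).$$

*Step 3: exceptional elements.* Call an element *exceptional at $R$* if its entries in $\mathcal L_R$ and $\mathcal E_F$ differ, including when one entry is absent.

Step 2 of Algorithm 1 consults only higher levels. So the actual and extended fine balls agree at levels at least $\mu$. The coarse balls agree at levels at least $M$, and so do their marks, because $r'\le4r\le R$ there. An exceptional element therefore represents a fine ball of one of three types:

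1. Its radius exceeds $R$.
2. It is marked by an extended coarse ball of level below $M$, whose radius exceeds $R/4$.
3. It is marked by an actual coarse ball of level below $M$, whose radius is $R/4$.

By Lemma 3.2(a), the representatives of each type are $R$-separated.

For the step from $R$ to $2R$, call a nonempty $P\subseteq Y$ an *island* if its diameter is at most $R/\Gamma$ and its distance from $Y\setminus P$ exceeds $\Gamma R$. Call it *heavy* if $|P|\ge4M$, and *light* otherwise.

*Step 4: elements outside islands.* Let $\nu(t)$ be the largest size of a $t$-separated subset of $Y$. We claim that every $R$-separated set $E$ that avoids the islands satisfies
$$|E|\le2\bigl(\nu(R/(8\Gamma))-\nu(8\Gamma R)\bigr).\tag{3}$$

For $x\in E$, the set $B(x,R/(2\Gamma))$ is not an island. So $x$ has a partner $x^+\in Y$ with $R/(2\Gamma)<\|x-x^+\|\le2\Gamma R$. Let $I$ be a largest $8\Gamma R$-separated set. Let $J$ be a maximal $R/(8\Gamma)$-separated set, and let $\sigma$ map each element to a nearest member of $J$. Then $\sigma$ is injective on $E$ and on $I$.

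If $\sigma(x)\in\sigma(I)$, then $\sigma(x^+)$ is a different member of $J$ within $3\Gamma R$ of $\sigma(x)$. Since $\sigma(I)$ is $7\Gamma R$-separated, these members are distinct and lie outside $\sigma(I)$. Thus $J\setminus\sigma(I)$ is at least as large as each of the sets $\{x\in E:\sigma(x)\in\sigma(I)\}$ and $\{x\in E:\sigma(x)\notin\sigma(I)\}$. This proves (3).

The elements exceptional at $R$ or $2R$ form six $R$-separated sets. Summing (3) over all steps, the number of them outside islands is $O(\log\Gamma)\cdot\nu(R_0/(8\Gamma))$. This is $O_\epsilon(k)$, because Lemma 3.3(d) implies $\nu(t)\le k+36R_0^2V(R_0)/t^2$ for $t\le R_0$.

*Step 5: heavy islands.* By Lemma 3.2(b), a heavy island $P$ contains the center of a fine ball of level at least $\mu$ and the center of a coarse ball of level at least $M$. Both balls belong to the actual and the extended families.

An exceptional element of type 1 in $P$ would put the center of a different fine ball, of radius $r>R$, within $3r+R/\Gamma<8r$ of the first center. An element of type 2 or 3 would put the center of a different coarse ball, of radius $r\ge R/4$, within $\kappa r+R/\Gamma<2\kappa r$ of the second. Both contradict Lemma 3.2(a). The same argument applies at $2R$, since $M'\le M$. So heavy islands contain no exceptional elements at either scale.

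*Step 6: light islands.* On a light island $P$ we compare $\mathcal L_R$ and $\mathcal L_{2R}$ directly. At both scales, every distance threshold in Algorithm 2 is below $\Gamma R$. Hence $P$ does not interact with the rest of $Y$ in steps 2–6.

No $N_m$ with $m>|P|$ meets $P$. For $m\le|P|<4M$, all radii are at least $R/(2\sqrt\Gamma)\ge2\,\mathrm{diam}(P)$. Every distance test inside $P$ then succeeds, so $N_m\cap P$ has at most one element and does not depend on the scale.

Consequently each family has at most one ball centered in $P$, namely at the highest level whose $N_m$ meets $P$. The representative of such a fine ball is the element of $P$ with the smallest label. So $P$ has at most one entry in each list, and the entries agree if $M'=M$.

If $M'<M$, the entries can differ only when $|P|\ge\mu'\ge M/(4\Gamma)$. Then $|P|/4<M\le4\Gamma|P|$. Since $M$ never increases, this happens in $O_\epsilon(1)$ steps for a given set $P$.

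The islands of all steps form a laminar family, in which disjoint members are more than $R_0$ apart. There are therefore at most $2\nu(R_0)=O_\epsilon(k)$ distinct islands, and light islands contribute $O_\epsilon(k)$ in total.

Outside light islands, an element whose entry changes either changes between $\mathcal E_F$ and $\mathcal E_{F'}$ or is exceptional at one of the two scales. Steps 2, 4 and 5 bound these changes by $O_\epsilon(k)$. □

**Proof of Lemma 3.9.** Fix optimal clusters $P_i$ with centers $o_i$, and let $Z^*$ be the optimal outliers. Put $\bar x=o_i$ for $x\in P_i$, and $\bar x=x$ for $x\in Z^*$. Let $n_i$ be the number of sampled copies from $P_i$. Each of the following events fails with probability at most $0.01$.

1. $\sum_{y\in Y}\|y-\bar y\|^2\le100q\cdot OPT$. This is Markov's inequality.
2. At most $(1+\epsilon)\tilde z$ copies come from $Z^*$. This is Chebyshev's inequality.
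3. $\sum_i(|P_i|-2n_i/q)_+\le z$. Chebyshev's inequality bounds the expectation of each term by $4/q$, and Markov's inequality gives failure probability at most $4k/\tilde z$.

We need one more event. Put $N=\lceil(1+10\epsilon)z\rceil$. For $H\subseteq\{o_1,\dots,o_k\}\cup Z^*$ with $|H|\le k$ and $|X\setminus H|\ge N$, let $X_H$ be the $N$ points $x\in X\setminus H$ with the largest $\mathrm{dist}(\bar x,H)$, with ties broken in a fixed way.

4. For every such $H$ whose outliers are all sampled, more than $(1+9\epsilon)\tilde z$ copies come from $X_H$.

The sampling of $H\cap Z^*$ is independent of that of $X_H$. By the Poisson lower-tail bound, event 4 fails with probability at most
$$2^k\sum_{j\le k}\binom zjq^j\,e^{-\epsilon^2\tilde z/3}\le(2e/\epsilon^3)^ke^{-k/(3\epsilon)}\le0.01.$$

Assume all four events. Part (a) follows by applying the block construction of Lemma 3.3(c) to the sampled optimal clusters.

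For (b), set $\rho_1=\rho+10\sqrt{OPT/(\epsilon z)}$. By event 1, at most $(1+9\epsilon)\tilde z$ elements $y$ have $\mathrm{dist}(\bar y,C)>\rho_1$. Form $H$ by choosing, for each center of $C$, one sampled $\bar y$ within $\rho_1$ of it, if there is one. Then at most $(1+9\epsilon)\tilde z$ elements have $\mathrm{dist}(\bar y,H)>2\rho_1$. By event 4, fewer than $N$ points of $X$ have $\mathrm{dist}(\bar x,H)>2\rho_1$; this is immediate if $|X\setminus H|<N$. Discard these points.

Every remaining point has $\mathrm{dist}(\bar x,C)\le3\rho_1$. With $D_i=\min\{\mathrm{dist}(o_i,C),3\rho_1\}$, the remaining cost is at most
$$9z\rho_1^2+2\,OPT+2\sum_i|P_i|D_i^2.$$
Events 3 and 1 give
$$\sum_i|P_i|D_i^2\le9z\rho_1^2+\frac2q\sum_in_iD_i^2,\qquad \sum_in_iD_i^2\le200q\cdot OPT+2\phi_\rho(C)+36\tilde z\rho_1^2 .$$
Since $\tilde z/q=z$, part (b) follows. □

**Proof of Theorem 1.1.** *Running time.* If $R$ is at most the smallest nonzero distance in $Y$, assignments between different locations cannot reduce the loss, so $V(R)\ge V_0$. Putting all elements in one block gives $V(R)\le256|Y|\,\mathrm{diam}(Y)^2/R^2$. Hence the scale in step 4 of Algorithm 3 exists, and the number of candidates is polynomial in the input length. All other steps take polynomial time in $|Y|$ and $1/\epsilon$.

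*Approximation.* Assume the conclusions of Lemma 3.9. If step 3 returns, apply part (b) with $\rho=0$.

Otherwise $V(R/2)>\zeta\ge(1+2\epsilon)\tilde z$, so part (a) gives $R^2=O(OPT/(\epsilon z))$. Also $\zeta/4<V(R)\le\zeta$, so $R$ is relevant. By Lemma 3.5, at most $\eta^4\zeta\le(1+8\epsilon)\tilde z$ elements are farther than $\rho$ from $C_R$. By Lemma 3.6 and Markov's inequality, with probability at least $0.95$,
$$\phi_\rho(C_R)\le(\rho/R)^2\phi_R(C_R)=O_\epsilon(R^2\tilde z).$$
Part (b) now bounds the cost by $O_\epsilon(OPT)$. The overall success probability is at least $0.9$.

*Sensitivity.* Fix neighbors $Y,Y'$ and run steps 2–4 of Algorithm 3 on both. If both runs stop in step 3, at most two centers change. Their values of $V_0$ differ by at most 1, so exactly one run stops there with probability at most $1/(\epsilon\tilde z)$. That event contributes $O(1)$.

Otherwise let $R,R'$ be the chosen scales. Given $Y$ and $Y'$, they depend only on $\zeta$, which is independent of the randomness in Algorithm 2. By the triangle inequality,
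$$|C_R(Y)\triangle C_{R'}(Y')|\le|C_{R'}(Y)\triangle C_{R'}(Y')|+\sum_t|C_t(Y)\triangle C_{2t}(Y)|,$$
where $t$ ranges over the powers of two with $\min\{R,R'\}\le t<\max\{R,R'\}$.

The scale $R'$ is relevant for both samples, so the first term has expectation $O_\epsilon(1)$ by Lemma 3.7. A given $t$ appears in the sum only if $\zeta$ lies between $V_Y(t)$ and $V_{Y'}(t)$. This has probability at most $1/(\epsilon\tilde z)$, and it forces $t$ and $2t$ to be relevant for $Y$. By Lemma 3.8, the sum has expectation $O_\epsilon(k)/(\epsilon\tilde z)=O_\epsilon(1)$.

Finally, a point inserted into $X$ adds $q$ copies to $Y$ in expectation. Adding them one at a time changes $O_\epsilon(q)=O_\epsilon(k/z)$ centers in expectation. □
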